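\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Nonparametric identification of nonignorable nonresponse\\ with a binary instrument when response curves do not cross}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrument for nonignorable nonresponse identifies the response mechanism without a model when it is complete for the outcome. A binary instrument is never complete for an outcome with three or more values, and the usual remedy is to specify the link function and the effect of the outcome on response. We show that both specifications can be removed. It is enough that the response probabilities at two covariate values, viewed as functions of the outcome, do not cross. No link, additivity, monotonicity in the outcome, or smoothness is assumed. The other conditions concern only the observed data. The respondents follow a generalized linear model with an arbitrary base measure whose support is bounded on one side and a link satisfying a growth condition, and the covariates satisfy a support and an overlap condition. The proof shows that two different mechanisms fitting the same data would force a certain observable function to be analytic, which allows the effect of the instrument to be iterated beyond the range of the data. We give counterexamples that delimit the result, show that $K$ categories accommodate $K-2$ crossings when the effect of the instrument varies with the covariates, and construct a consistent estimator.
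\end{abstract}

\section{Introduction}

When the probability of observing an outcome depends on the outcome itself, the observed data do not determine its distribution. A standard remedy is an instrument, or shadow variable, which predicts the outcome but does not enter the response mechanism. If the instrument satisfies the completeness condition, the mechanism is identified without any model \citep{dh2010,miao2024}. Completeness requires the instrument to take at least as many values as the outcome, whereas many instruments used in practice are binary.

For categorical instruments, the shortfall has been made up by functional forms. \citet{wang2014} assumed a parametric response mechanism. \citet{shao2016} left the covariate part of a logistic mechanism unspecified, and required $d+1$ categories for $d$ parameters describing the effect of the outcome; see also \citet{shetty2021}. \citet{tang2003} and \citet{zhao2015} left the mechanism free but assumed a parametric model for the complete data. Following \citet{riddles2016}, \citet{beppu2024} placed the outcome assumptions on the respondents, where they can be checked. They proved that, under a monotone likelihood ratio, a binary instrument identifies the mechanism $\Psi\{h(u)+g(u)m(y)\}$, provided that the link $\Psi$ and the transformation $m$ are known. Without functional forms, one can identify particular functionals \citep{li2023} or obtain bounds \citep{chen2026}. In the recent work of \citet{lee2026}, specifications with only discrete instruments and a continuous outcome are reported as sensitivity analyses, because they fall outside the identification theory.

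In this paper, we ask whether $\Psi$ and $m$ need to be specified at all. The proof of \citet{beppu2024} rests on counting how often two response curves cross, and we take a bound on the number of crossings as the only restriction on the mechanism. Our main result, Theorem~\ref{main}, states that a binary instrument identifies the joint distribution among all mechanisms whose curves do not cross. This class contains $\Psi\{h(u)+m(y)\}$ with $\Psi$, $h$ and $m$ all unknown, as well as nonadditive and discontinuous mechanisms. The instrument may enter the respondents' model through a single additive coefficient, the covariates may be bounded, and all the remaining conditions are statements about the observed data. We know of no earlier result that identifies such a class with a categorical instrument. Theorem~\ref{crossing} covers the whole model of \citet{beppu2024}, with $\Psi,h,g,m$ unknown, at the cost of a third category and richer covariates.

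Several ideas come from other fields. Covariates have been used to supplement a discrete instrument by \citet{caetano2021} and \citet{feng2024}, and iteration of the shift caused by a binary instrument is due to \citet{torgovitsky2015} and \citet{dhf2015}. These papers concern endogenous regressors. In our problem the iteration leaves the support of the data after finitely many steps, and it is not clear that it can be continued. We continue it with a regularity lemma modeled on that of \citet{journe1988}, an analytic version of which is due to \citet{llave1997}. We prove the version we need, which also propagates analyticity along curves.

Section~\ref{setup} describes the model, and Section~\ref{ident} gives the identification results and counterexamples. Section~\ref{est} treats estimation, and Section~\ref{concl} discusses limitations. The proofs are in the Appendix.

\section{Basic setup}\label{setup}

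\subsection{Observed likelihood}

Let $y$ be a real outcome, $\delta$ its response indicator, $u$ a vector of covariates, and $z\in\{0,1\}$ an instrument. We observe $(u,z,\delta)$, and we observe $y$ when $\delta=1$. We assume the following.
\begin{itemize}
\item[(C1)] $z\indep\delta\mid(u,y)$. Almost surely, $\Pr(\delta=1\mid u,y)>0$ and each value of $z$ has positive probability given $u$.
\end{itemize}
Define the nonresponse odds
\[
w_u(y)=\frac{\Pr(\delta=0\mid u,y)}{\Pr(\delta=1\mid u,y)},\qquad
o_z(u)=\frac{\Pr(\delta=0\mid u,z)}{\Pr(\delta=1\mid u,z)}.
\]
The observed likelihood consists of the distribution of $(u,z)$, the odds $o_z(u)$, and the respondents' density $p(y\mid u,z,\delta=1)$ with respect to a measure $\nu$. By (C1), $p(y,\delta=0\mid u,z)=w_u(y)\,p(y,\delta=1\mid u,z)$, and therefore
\begin{equation}\label{eq}
o_z(u)=\int w_u(y)\,p(y\mid u,z,\delta=1)\,\nu(dy)\quad\text{for each }z.
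\end{equation}
Conversely, every nonnegative solution of \eqref{eq} defines a joint distribution that satisfies (C1) and has the given observed distribution. Hence the joint distribution is \emph{identifiable} in a class of mechanisms if any two solutions of \eqref{eq} in the class agree $\nu$-almost everywhere for almost all $u$. For each $u$, \eqref{eq} gives only two equations for the unknown function $w_u$.

\subsection{Ordered response mechanisms}

We call a mechanism \emph{ordered} if it satisfies the following condition.
\begin{itemize}
\item[(C2)] For all $u,u'$ in a set of probability one, either $w_u\le w_{u'}$ $\nu$-almost everywhere or $w_u\ge w_{u'}$ $\nu$-almost everywhere.
\end{itemize}
Thus, if one covariate group is more willing to respond than another at some outcome values, it is at least as willing at the other values. The ranking of the groups need not be known. Condition (C2) holds whenever
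\[
\Pr(\delta=1\mid u,y)=\Pi\{h(u),y\}
\]
for a real function $h$ and a function $\Pi$ that is monotone in its first argument. Examples are every missing at random mechanism, every mechanism depending on $y$ alone, and $\Psi\{h(u)+m(y)\}$ for monotone $\Psi$ and arbitrary $h$ and $m$.

Like any identifying assumption, (C2) cannot be confirmed from the data, but it can be refuted. For instance, if $u$ and $u'$ have the same respondents' distributions, then $o_0(u)-o_0(u')$ and $o_1(u)-o_1(u')$ must have the same sign.

\section{Identifiability}\label{ident}

\subsection{Main result}

We impose three conditions on the observed distribution.
\begin{itemize}
\item[(C3)] The measure $\nu$ is carried by $[0,\infty)$, and
\[
p(y\mid u,z,\delta=1)=\exp\{\theta_z(u)y-b(\theta_z(u))\},\qquad \theta_z(u)=\theta\{\eta(u)+cz\},
\]
where $c>0$ and $b$ is the cumulant function of $\nu$. The function $\theta$ is real analytic with $\theta'>0$ on an interval $(-\infty,\bar\eta)$, $\bar\eta\le\infty$, and
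\begin{equation}\label{muntz}
\int_{-\infty}^{\eta_*}\frac{d\eta}{1+|\theta(\eta)|}=\infty\quad\text{for some }\eta_*<\bar\eta .
\end{equation}
\item[(C4)] There is a connected open set $U\subset\mathbb R^2$ that is contained in the support of $(\eta(u),o_0(u))$ and contains this vector with probability one.
\item[(C5)] The projection of $U$ on the first axis has length greater than $c$.
\end{itemize}

In (C3), the index $\eta(u)$ and the base measure $\nu$ are arbitrary, and the sign of $c$ is a matter of labeling. Translation and reflection reduce any outcome bounded on one side to $y\ge0$. Condition \eqref{muntz} holds for the canonical link $\theta(\eta)=\eta$. Condition (C4) says that the respondents' index and the response rate do not determine each other. Condition (C5) says that the ranges of the index in the two instrument groups overlap.

\begin{theorem}\label{main}
Under (C1) and (C3)--(C5), equation \eqref{eq} has at most one ordered solution. That is, the joint distribution of $(u,z,y,\delta)$ is identifiable in the class of all mechanisms satisfying (C2).
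\end{theorem}

The theorem can be applied within strata of $u$. Thus $\nu$ and $c$ may depend on discrete covariates, and the order is then needed only within each stratum.

\begin{example}[Models satisfying (C3)]
Condition (C3) covers Poisson, binomial, gamma and inverse Gaussian regression with canonical links, negative binomial regression with the log link, and normal regression truncated on one or both sides. It also covers the semiparametric model of \citet{rathouz2009} and \citet{luo2012} in its canonical form, for an outcome bounded on one side. There $\nu$ may be multimodal or have an atom at zero.
\end{example}

\begin{example}[Model satisfying (C4) and (C5)]
Let $u$ have a positive density on an open rectangle in $\mathbb R^2$. Suppose that the respondents are Poisson with log mean $\kappa_0+\kappa^\top u+cz$, and that the true response probability is $\Psi\{\alpha_0+\alpha^\top u+m(y)\}$. Here $\Psi$ is continuous and strictly increasing, and $m$ is bounded. If $\kappa$ and $\alpha$ are linearly independent, then $u\mapsto(\eta(u),o_0(u))$ is continuous and injective, so (C4) holds. Condition (C5) holds if the range of $\kappa^\top u$ is longer than $c$.
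\end{example}

We outline the proof. Each response curve $w_u$ gives a function
\[
A(\eta)=\int e^{\theta(\eta)y}w_u(y)\,\nu(dy),
\]
and the data reveal its values at the two points $\eta(u)$ and $\eta(u)+c$. For an ordered mechanism, the graphs of these functions are disjoint. The value $A(\eta-c)$ is therefore a function $S$ of the point $(\eta,A(\eta))$, and $S$ is observed on an open set. If we could iterate $S$ indefinitely, we would obtain $A(\eta-kc)$ for all $k$, and these values determine $w_u$. However, $S$ is observed only on a set that may be bounded, and it is in general merely continuous. The key step is that, if two different mechanisms fit the data, their graphs cross transversally, and this forces $S$ to be analytic. Analytic continuation then permits the iteration and gives a contradiction.

\subsection{Role of the conditions}

The next two examples show that the one-sided bound, condition \eqref{muntz} and condition (C4) cannot be omitted.

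\begin{example}[Violating (C3)]\label{location}
Suppose that $v(y)=\eta(u)+cz+\varepsilon$ among the respondents, with $\varepsilon$ independent of $(u,z)$. One case is normal regression with $v(y)=y$, which satisfies all of (C3) except the one-sided bound. Another is exponential regression with the log link and $v(y)=\log y$. It has $\theta(\eta)=-e^{-\eta}$ and satisfies all of (C3) except \eqref{muntz}. Let $w_u(y)=\exp\{h(u)+\beta v(y)\}$ with $|\beta|<1$, and let $q$ be a positive, continuous, nonconstant function with period $c$. The function $k(\eta)=E\{e^{\beta\varepsilon}q(\eta+\varepsilon)\}/E(e^{\beta\varepsilon})$ also has period $c$. Hence
\[
\tilde w_u(y)=w_u(y)\,q\{v(y)\}/k\{\eta(u)\}
\]
is a second ordered solution of \eqref{eq}. The device is the one Stieltjes used to show that moments do not determine the lognormal distribution.
\end{example}

\begin{example}[Violating (C4)]
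Let $u$ be uniform on $[0,1]$, let $\nu$ be Lebesgue measure on $[0,1]$, and let $\theta_z(u)=2u+z$ and $w_u(y)=e^{u+y}$. The two respondents' distributions have different means. Hence there is a unique monic quadratic $v_u(y)$ with mean zero under both, and its coefficients are smooth in $u$. For small $\epsilon>0$, the function $w_u+\epsilon v_u$ is positive and increasing in $u$, so it is a second ordered solution.
\end{example}

\subsection{Crossing curves and instruments with more categories}

Say that a mechanism has \emph{at most $r$ crossings} if the following holds for all $u,u'$ in a set of probability one. The real line can be partitioned into at most $r+1$ intervals, on each of which $w_u-w_{u'}$ is $\nu$-almost everywhere nonnegative or $\nu$-almost everywhere nonpositive. The case $r=0$ is (C2). The mechanism $\Psi\{h(u)+g(u)m(y)\}$ with monotone $\Psi$ and $m$ has at most one crossing.

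When the effect of the instrument varies enough with the covariates, no iteration is needed. We can then combine the variation diminishing property of exponential families \citep{karlin1968} with a control function argument \citep{imbens2009}.

\begin{theorem}\label{crossing}
Let $z\in\{0,\dots,K-1\}$, $K\ge2$, satisfy (C1). Suppose that
\[
p(y\mid u,z,\delta=1)=\exp\{\theta_z(u)y-b(\theta_z(u))\}
\]
with respect to a measure $\nu$ on $\mathbb R$, where $\theta_0(u),\dots,\theta_{K-2}(u)$ are almost surely distinct. Put $V(u)=\{\theta_z(u),o_z(u)\}_{z\le K-2}$. If the conditional distribution of $\theta_{K-1}(u)$ given $V(u)$ almost surely has no atoms, then the joint distribution is identifiable in the class of all mechanisms with at most $K-2$ crossings.
\end{theorem}

Theorem~\ref{crossing} allows normal outcomes. For example, it applies with $K=2$ if $u$ has a density, $\theta_z(u)=\kappa_z^\top u$, the true mechanism depends on $u$ through $\alpha^\top u$, and $\kappa_0,\kappa_1,\alpha$ are linearly independent. It does not apply to the additive effect in (C3), where $\theta_1(u)$ is a function of $\theta_0(u)$. In neither theorem can one more crossing be allowed.

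\begin{example}[One more crossing]
Let $\nu$ be Lebesgue measure on $[0,1]$, and let $\theta_0(u),\dots,\theta_{K-1}(u)$ be bounded and uniformly separated. Take $w_u(y)=e^{h(u)+\beta y}$. By Lemma~\ref{signs}, there is a unique polynomial $\tilde w_u$ of degree at most $K-1$ that solves the $K$ equations \eqref{eq}. By compactness, $e^{-h(u)}\tilde w_u\to1$ uniformly as $\beta\to0$. Thus, for small $\beta\ne0$, $\tilde w$ is a second positive solution, and it has at most $K-1$ crossings.
\end{example}

\section{Estimation}\label{est}

The order restriction also makes it unnecessary to smooth the mechanism in estimation. Consider an independent sample of size $n$. Suppose that $\theta(\eta)=\eta$, that $\nu$ is a probability measure on $[0,1]$, and that $\eta(u)$ is bounded. Suppose also that $M^{-1}\le w_u\le M$ for a known $M$.

In a first stage, we fit the respondents' model and regress $\delta$ on $(u,z)$. Neither fit involves missing values. This gives a finitely supported probability measure $\hat\nu$ on $[0,1]$ and estimates $\hat c$, $\hat\eta_i$ and $\hat o_{zi}$. We require only consistency.
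\begin{itemize}
\item[(C6)] In probability, $\hat\nu\to\nu$ weakly, $\hat c\to c$, and
\[
\frac1n\sum_{i=1}^n\Big\{|\hat\eta_i-\eta(u_i)|+\sum_{z=0}^1|\hat o_{zi}-o_z(u_i)|\Big\}\to0 .
\]
\end{itemize}
Let $\hat F_{zi}$ be the probability measure proportional to $e^{(\hat\eta_i+\hat cz)y}\hat\nu(dy)$. Let $(\hat w_1,\dots,\hat w_n)$ minimize
\begin{equation}\label{crit}
\frac1n\sum_{i=1}^n\sum_{z=0}^1\Big|\hat o_{zi}-\int w_i\,d\hat F_{zi}\Big|
\end{equation}
over functions $w_i$ from the support of $\hat\nu$ to $[M^{-1},M]$ such that $w_i\le w_j$ or $w_i\ge w_j$ for all $i,j$. For each ranking of the $n$ units, this is a linear program.

\begin{theorem}\label{consistent}
In this setting, under (C1)--(C6), every continuous function $\phi$ on $[0,1]$ satisfies
\[
\frac1n\sum_{i=1}^n\left\{\delta_i\phi(y_i)+(1-\delta_i)\frac{\int\phi\,\hat w_i\,d\hat F_{z_i,i}}{\int\hat w_i\,d\hat F_{z_i,i}}\right\}\to E\{\phi(y)\}\quad\text{in probability.}
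\]
\end{theorem}

\section{Conclusion}\label{concl}

We have shown that a binary instrument can identify a nonignorable response mechanism about which only an ordering is assumed. Variation in ordinary covariates, which may affect both the outcome and the response, takes the place of variation in the instrument.

The result has limitations. First, we do not know whether the overlap condition (C5) can be dropped. Second, for mechanisms with crossings, we have treated only instruments whose effect varies with the covariates. Third, Theorem~\ref{consistent} gives neither a rate nor an efficient search over rankings. We expect slow rates in general, since an arbitrarily distant truncation separates the identifiable normal model from the unidentifiable one in Example~\ref{location}.

\appendix
\section{Technical Proofs}

We begin with four lemmas for Theorem~\ref{main}. The letter $C$ denotes positive constants that may change from line to line. For a measure $\mu$ on $[0,\infty)$, put
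\[
L\mu(\eta)=\int e^{\theta(\eta)y}\mu(dy).
\]
This function is nondecreasing. Two measures are \emph{comparable} if one is at least as large as the other on every set. Comparable measures whose transforms take the same finite value at one point are equal.

\begin{lemma}\label{laplace}
Let $\eta^*<\bar\eta$, let $H\subset(-\infty,\eta^*)$ be a compact interval, and let $0<L\mu(\eta^*)<\infty$. The neighborhoods and constants in (a)--(c) do not depend on $\mu$.
\begin{itemize}
\item[(a)] $L\mu$ is holomorphic on a complex neighborhood of $H$, where $|L\mu|+|(L\mu)'|\le C\,L\mu(\eta^*)$.
\item[(b)] On $H$, we have $0\le (L\mu)'/L\mu\le C\log\{L\mu(\eta^*)/L\mu\}$.
\item[(c)] Given $\eta_1<\eta^*$ and $C_0$, there is a complex neighborhood of $H$ on which $|L\mu|\ge C^{-1}L\mu(\eta^*)$ whenever $L\mu(\eta^*)\le C_0\,L\mu(\eta_1)$.
\item[(d)] If $L\mu(\eta-kc)=L\tilde\mu(\eta-kc)<\infty$ for some $\eta$ and all integers $k\ge0$, then $\mu=\tilde\mu$.
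\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds on any small neighborhood of $H$ where $\theta$ is holomorphic and $\operatorname{Re}\theta$ stays below and away from $\theta(\eta^*)$.

Normalize $L\mu(\eta^*)=1$, and put $\lambda^*=\theta(\eta^*)$ and $\lambda_1=\theta(\eta_1)$. The function $\ell(\lambda)=\log\int e^{\lambda y}d\mu$ is convex and nondecreasing, with $\ell(\lambda^*)=0$. Thus $0\le\ell'(\lambda)\le-\ell(\lambda)/(\lambda^*-\lambda)$, which gives (b). For $\lambda\le\lambda^*$, we also have
\[
\ell(\lambda)\ge\ell(\lambda_1)\max\{1,(\lambda^*-\lambda)/(\lambda^*-\lambda_1)\}.
\]
Under the hypothesis of (c), this bounds $L\mu$ below on $H$. The derivative bound in (a) extends the lower bound to a neighborhood.

Part (d) is the M\"untz--Sz\'asz argument. The function $f(\xi)=\int e^{\{\theta(\eta)-\xi\}y}d(\mu-\tilde\mu)$ is bounded and holomorphic for $\operatorname{Re}\xi>0$. It vanishes on the increasing sequence $x_k=\theta(\eta)-\theta(\eta-kc)$, $k\ge1$, and $\sum1/x_k=\infty$ by \eqref{muntz}. The positive zeros of a nonzero bounded holomorphic function on this half-plane satisfy $\sum x_k/(1+x_k^2)<\infty$ \citep[Chapter~15]{rudin1987}. Hence $f=0$, and $\mu=\tilde\mu$.
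\end{proof}

The next lemma produces analyticity from two transversal families of curves. The parameters $t$ and $s$ are real, and no differentiability in them is assumed.

\begin{lemma}\label{interp}
Let $\Omega\subset\mathbb C$ be open and connected. For $t,s$ in an interval around $0$, let $A_t,B_t,\tilde A_s,\tilde B_s$ be holomorphic and uniformly bounded on $\Omega$. Suppose that, for some $\kappa\in(0,1)$,
\begin{equation}\label{bilip}
\kappa|t-t'|\le|A_t-A_{t'}|\le\kappa^{-1}|t-t'|\quad\text{on }\Omega,
\end{equation}
and that the same holds for $\tilde A$. Suppose that $A_0-\tilde A_0$ has a simple zero at $\xi_0\in\Omega$, and that
\begin{equation}\label{match}
A_t(\zeta)=\tilde A_s(\zeta)\ \Longrightarrow\ B_t(\zeta)=\tilde B_s(\zeta)\qquad\text{for }(\zeta,t,s)\text{ near }(\xi_0,0,0).
\end{equation}
Then, for every $\xi\in\Omega$, there is a function $F$ that is holomorphic near $(\xi,A_0(\xi))\in\mathbb C^2$ and satisfies $F(\zeta,A_t(\zeta))=B_t(\zeta)$ for $(\zeta,t)$ near $(\xi,0)$.
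\end{lemma}

\begin{proof}
For a small $\rho>0$ and $n\ge1$, put $t_j=\rho j/n$, $j=1,\dots,n$. The constants below do not depend on $n$ or $\rho$. We have
\begin{equation}\label{nodes}
\prod_{k\ne j}|t_j-t_k|=(\rho/n)^{n-1}(j-1)!\,(n-j)!\ge(\rho/2e)^{n-1}.
\end{equation}
Put $\Lambda=12e/\kappa^2$. By \eqref{bilip}, \eqref{nodes} and Lagrange's formula, every polynomial $q$ of degree less than $n$ satisfies
\begin{equation}\label{lebesgue}
|q(a)|\le\Lambda^n\max_j|q(A_{t_j}(\zeta))|\qquad\text{if }\zeta\in\Omega\text{ and }|a-A_0(\zeta)|\le2\rho/\kappa .
\end{equation}

\emph{Step I: a criterion.} Let $\Omega'\subset\Omega$ be open. Suppose that $Q_n(\zeta,a)$ is a polynomial in $a$ of degree less than $2n$, with coefficients holomorphic on $\Omega'$. Suppose that, for one value of $\rho$ and some $\epsilon<\Lambda^{-2}$,
\begin{equation}\label{approx}
E_{n,t}(\zeta):=B_t(\zeta)-Q_n(\zeta,A_t(\zeta))\quad\text{satisfies}\quad|E_{n,t}|\le\epsilon^n\text{ on }\Omega'
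\end{equation}
for all $n$ and all $|t|\le\rho$. Applying \eqref{lebesgue} with $2n+2$ nodes gives $|Q_{n+1}-Q_n|\le2\epsilon^n\Lambda^{2n+2}$ on the open set $\{\zeta\in\Omega',\,|a-A_0(\zeta)|<2\rho/\kappa\}$. Thus $Q_n$ converges uniformly there, and its limit is the required $F$ for every $\xi\in\Omega'$.

\emph{Step II: the point $\xi_0$.} Fix a small closed disc $\Delta\subset\Omega$ centered at $\xi_0$ on which $|A_0-\tilde A_0|\ge C^{-1}|\zeta-\xi_0|$. Let $\rho$ be small and $|t|,|s|\le\rho$. Then $C^{-1}\le|A_t-\tilde A_s|\le C$ on $\partial\Delta$. By Rouch\'e's theorem, $A_t-\tilde A_s$ has exactly one zero $\zeta(t,s)$ in $\Delta$, and it is simple. By \eqref{bilip}, $|\zeta(t,s)-\xi_0|\le C\rho$.

Let $Q_n(\zeta,\cdot)$ be the Lagrange polynomial of degree less than $2n$ that takes the value $B_{t_j}(\zeta)$ at $A_{t_j}(\zeta)$ and the value $\tilde B_{t_j}(\zeta)$ at $\tilde A_{t_j}(\zeta)$, for $j=1,\dots,n$. Nodes in the same family never coincide, so a node can coincide with at most one other node. Where $A_{t_i}=\tilde A_{t_j}$, the two corresponding Lagrange terms have the sum
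\[
\frac{1}{A_{t_i}-\tilde A_{t_j}}\left\{B_{t_i}\,(a-\tilde A_{t_j})\prod_x\frac{a-x}{A_{t_i}-x}-\tilde B_{t_j}\,(a-A_{t_i})\prod_x\frac{a-x}{\tilde A_{t_j}-x}\right\},
\]
where $x$ runs over the other nodes. The denominator has a simple zero, and the expression in braces vanishes there by \eqref{match}. Hence the coefficients of $Q_n$ are holomorphic on $\Delta$.

Evaluate the Lagrange basis at $a=A_t(\zeta)$, with $\zeta\in\partial\Delta$ and $|t|\le\rho$. By \eqref{bilip} and \eqref{nodes}, the basis polynomials of the nodes $A_{t_j}$ and $\tilde A_{t_j}$ are respectively bounded by
\begin{align*}
\prod_{k\ne j}\left|\frac{A_t-A_{t_k}}{A_{t_j}-A_{t_k}}\right|\prod_k\left|\frac{A_t-\tilde A_{t_k}}{A_{t_j}-\tilde A_{t_k}}\right|&\le C^n,\\
\prod_{k\ne j}\left|\frac{A_t-\tilde A_{t_k}}{\tilde A_{t_j}-\tilde A_{t_k}}\right|\prod_k\left|\frac{A_t-A_{t_k}}{\tilde A_{t_j}-A_{t_k}}\right|&\le(C/\rho)^{n-1}(C\rho)^n\le C^n .
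\end{align*}
Thus $|E_{n,t}|\le C^n$ on $\partial\Delta$. Moreover, by \eqref{match}, $E_{n,t}$ vanishes at the points $\zeta(t,t_j)$, $j=1,\dots,n$. These points are distinct because the values $\tilde A_{t_j}(\zeta)$ are distinct for every $\zeta$. The maximum principle, applied to $E_{n,t}(\zeta)/\prod_j\{\zeta-\zeta(t,t_j)\}$, gives
\[
|E_{n,t}(\zeta)|\le(C\rho)^n\qquad\text{for }|\zeta-\xi_0|<\rho .
\]
For small $\rho$, this is \eqref{approx}. We obtain the required function $F_0$ for $\xi=\xi_0$.

\emph{Step III: a general point $\xi$.} Fix $r>0$ such that $F_0$ is holomorphic on a neighborhood of $\{|\zeta-\xi_0|\le r,\ |a-A_0(\zeta)|\le r\}$ and represents $B_t$ there for small $t$. Take a new, much smaller $\rho$. Let $Q_n(\zeta,\cdot)$ now be the polynomial of degree less than $n$ that interpolates only at the nodes $A_{t_j}(\zeta)$. Its coefficients are holomorphic on all of $\Omega$, and \eqref{lebesgue} gives $|E_{n,t}|\le C^n$ on $\Omega$. For $|\zeta-\xi_0|\le r$, Hermite's remainder formula
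\[
E_{n,t}=\frac1{2\pi i}\oint_{|a-A_0|=r}\frac{F_0(\zeta,a)}{a-A_t}\prod_j\frac{A_t-A_{t_j}}{a-A_{t_j}}\,da
\]
gives $|E_{n,t}|\le(C\rho)^n$. Apply Hadamard's three-circles theorem along a finite chain of discs in $\Omega$ from $\xi_0$ to $\xi$. This gives a neighborhood $\Omega'$ of $\xi$ and an exponent $\omega\in(0,1]$, both independent of $n$ and $\rho$, such that $|E_{n,t}|\le(C\rho^\omega)^n$ on $\Omega'$. For small $\rho$, this is again \eqref{approx}.
\end{proof}

Now assume (C1) and (C3)--(C5), and let $w$ and $\tilde w$ be two ordered solutions of \eqref{eq}. Put $\mu_u=w_u\nu$ and $\tilde\mu_u=\tilde w_u\nu$. Equation \eqref{eq} says that
\begin{equation}\label{eqL}
L\mu_u\{\eta(u)+cz\}=L\tilde\mu_u\{\eta(u)+cz\}=o_z(u)\,e^{b(\theta_z(u))}<\infty,\qquad z=0,1 .
\end{equation}
We change coordinates by the homeomorphism $(\eta,o)\mapsto(\eta,o\,e^{b(\theta(\eta))})$ and keep the name $U$ for the image. Then (C4) and (C5) hold for the point $P(u)=(\eta(u),L\mu_u\{\eta(u)\})$. We write $P=(\eta_P,a_P)$ for a general point of $U$.

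\begin{lemma}\label{complete}
There are measures $\mu_P$ and $\tilde\mu_P$, $P\in U$, such that $\mu_u=\mu_{P(u)}$ and $\tilde\mu_u=\tilde\mu_{P(u)}$ almost surely, and the following hold.
\begin{itemize}
\item[(i)] Any two of the $\mu_P$ are comparable, and so are any two of the $\tilde\mu_P$.
\item[(ii)] For each $P$, there is $\epsilon>0$ such that, near $P$, both families are finite and continuous in the norm $\|\sigma\|=L|\sigma|(\eta_P+c+\epsilon)$.
\item[(iii)] $L\mu_P(\eta_P)=L\tilde\mu_P(\eta_P)=a_P$ and $L\mu_P(\eta_P+c)=L\tilde\mu_P(\eta_P+c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Restrict $u$ to a set of probability one on which \eqref{eqL} and both orderings hold and $P(u)\in U$. The image $U_0$ of this set under $P(\cdot)$ is dense in $U$ by (C4). By comparability, $\mu_u$ depends only on $P(u)$. This defines $\mu_P$ on $U_0$, with $L\mu_P(\eta_P+c)<\infty$.

Fix $P=(\eta,a)\in U$, and choose $P_1=(\eta_1,a_1)\in U_0$ with $\eta-c<\eta_1<\eta$ and $a_1>a$. If $P'=(\eta',a')\in U_0$ has $\eta'>\eta_1$ and $a'<a_1$, then $L\mu_{P'}(\eta_1)\le a'<a_1$, so $\mu_{P'}\le\mu_{P_1}$. Since $L\mu_{P_1}$ is finite at $\eta_1+c>\eta$, Lemma~\ref{laplace}(a) gives
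\begin{equation}\label{lip}
|L\mu_{P'}(\eta)-a'|\le C|\eta'-\eta|
\end{equation}
for all such $P'$ with $\eta'$ near $\eta$. By comparability,
\[
L|\mu_{P'}-\mu_{P''}|(\eta)=|L\mu_{P'}(\eta)-L\mu_{P''}(\eta)|,
\]
and this tends to zero as $P',P''\to P$ in $U_0$. Hence $\mu_{P'}$ has a limit, which we call $\mu_P$. It agrees with the earlier definition if $P\in U_0$.

By \eqref{lip}, we can choose $P_2=(\eta_2,a_2)\in U_0$, slightly to the right of a point just above $P$, such that $\eta_2>\eta$ and $L\mu_{P_2}(\eta)>a$. Then $\mu_{P'}\le\mu_{P_2}$ for all $P'\in U_0$ near $P$. By dominated convergence, the limits at $P$ and at all nearby points also hold in the norm $L|\cdot|(\eta_2+c)$. An extension by limits from a dense set is continuous, which proves (ii) for $\mu$. The construction for $\tilde\mu$ is the same, and (i) and (iii) pass to the limit.
\end{proof}

Label the measures by $t(P)=\int e^{-y^2}d\mu_P$ and $s(P)=\int e^{-y^2}d\tilde\mu_P$. These labels are continuous on $U$ and strictly increasing along vertical segments. By (i), a label determines its measure, so we may write
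\[
A_{t(P)}=L\mu_P,\qquad \tilde A_{s(P)}=L\tilde\mu_P .
\]
Where it is finite, $A_t(\eta)$ is strictly increasing in $t$. Every label near $t(P)$ occurs on a short vertical segment through $P$. Hence, by (ii), $A_t(\eta)$ and its derivative in $\eta$ are jointly continuous for $t$ near $t(P)$ and $\eta<\eta_P+c+\epsilon$. The same statements hold for $\tilde A$. The only graph of the family $A$ through a point $P\in U$ is that of $A_{t(P)}$, and similarly for $\tilde A$. Therefore (iii) gives
\begin{equation}\label{shift}
A_t(\eta)=\tilde A_s(\eta)=a,\ \ (\eta,a)\in U\quad\Longrightarrow\quad A_t(\eta+c)=\tilde A_s(\eta+c).
\end{equation}
On the union of the graphs in each family, define
\[
S(\eta,A_t(\eta))=A_t(\eta-c),\qquad \tilde S(\eta,\tilde A_s(\eta))=\tilde A_s(\eta-c).
\]
The map $TP=(\eta_P+c,A_{t(P)}(\eta_P+c))$ is continuous and injective on $U$. Thus $T(U)$ is open, by invariance of domain. By (iii), $S(TP)=a_P=\tilde S(TP)$, so
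\begin{equation}\label{agree}
S=\tilde S\quad\text{on the open set }T(U).
\end{equation}
Finally, let $G=\{P\in U:\mu_P=\tilde\mu_P\}$. This set is closed in $U$ by (ii).

\begin{lemma}\label{analytic}
Let $P\in U\setminus G$ and $\xi\le\eta_P+c$. Then $S$ is real analytic near $(\xi,A_{t(P)}(\xi))$, and $\tilde S$ is real analytic near $(\xi,\tilde A_{s(P)}(\xi))$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to treat $S$. Put $t_0=t(P)$.

\emph{Step I: a transversal crossing.} By Lemma~\ref{laplace}(d), the analytic function $D=A_{t_0}-\tilde A_{s(P)}$ is not identically zero. It therefore has a zero of finite order $m\ge1$ at $\eta_P$. For $\eta_0$ slightly larger than $\eta_P$, put $s_0=s(\eta_0,A_{t_0}(\eta_0))$ and $N=\tilde A_{s_0}-\tilde A_{s(P)}$. Then $N(\eta_0)=D(\eta_0)$, and $N$ or $-N$ is the transform of a measure. Also, $N(\eta_P+c)$ stays bounded as $\eta_0\downarrow\eta_P$. By Lemma~\ref{laplace}(b),
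\[
\frac{N'(\eta_0)}{N(\eta_0)}=O\Big(\log\frac1{\eta_0-\eta_P}\Big),\qquad\text{whereas}\qquad\frac{D'(\eta_0)}{D(\eta_0)}\sim\frac{m}{\eta_0-\eta_P}.
\]
Hence we can fix $\eta_0>\eta_P$ such that $D_0=D-N=A_{t_0}-\tilde A_{s_0}$ has a simple zero at $\eta_0$ and $(\eta_0,A_{t_0}(\eta_0))\in U$.

By continuity, there are an open interval $I\ni\eta_0$ and open intervals $J\ni t_0$ and $\tilde J\ni s_0$ with the following properties for $t\in J$ and $s\in\tilde J$. The graphs of $A_t$ and $\tilde A_s$ over $I$ lie in $U$. We have $|A_t'-\tilde A_s'|\ge C^{-1}$ on $I$ and $|A_t'|+|\tilde A_s'|\le C$ on $I+c$. The function $A_t-\tilde A_s$ has exactly one zero $\eta_{ts}$ in $I$, and $\eta_{ts}\to\eta_0$ as $(t,s)\to(t_0,s_0)$. By \eqref{shift}, it also vanishes at $\eta_{ts}+c$.

\emph{Step II: condition \eqref{bilip}.} Fix $\eta_1\in I$ with $\eta_1>\eta_0$, so close to $\eta_0$ that $s(\eta_1,A_{t_0}(\eta_1))\in\tilde J$ and $t(\eta_1,\tilde A_{s_0}(\eta_1))\in J$. Put $\eta^*=\eta_1+c$. For $t,t'$ near $t_0$, let $s=s(\eta_1,A_t(\eta_1))\in\tilde J$ and $f=A_{t'}-\tilde A_s$. By \eqref{shift}, $f$ equals $A_{t'}-A_t$ at both $\eta_1$ and $\eta^*$. Since $f$ vanishes at $\eta_{t's}$ and $\eta_{t's}+c$, the mean value theorem gives
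\[
|(A_{t'}-A_t)(\eta^*)|\le C|\eta_1-\eta_{t's}|\le C\,|(A_{t'}-A_t)(\eta_1)| .
\]
Up to sign, $A_{t'}-A_t$ is the transform of a measure. Put $\xi_0=\eta_0+c<\eta^*$. By Lemma~\ref{laplace}(a) and (c), there is a connected complex neighborhood $\Omega$ of $[\xi,\xi_0]$ on which
\[
C^{-1}|(A_{t'}-A_t)(\eta^*)|\le|A_{t'}-A_t|\le C|(A_{t'}-A_t)(\eta^*)| .
\]
Thus \eqref{bilip} holds after we replace the label $t$ by $A_t(\eta^*)-A_{t_0}(\eta^*)$, which is a continuous and strictly increasing function of $t$. The same argument applies to $\tilde A$. Put $B_t(\zeta)=A_t(\zeta-c)$ and $\tilde B_s(\zeta)=\tilde A_s(\zeta-c)$. After we shrink $\Omega$, all four families are holomorphic and uniformly bounded on it.

\emph{Step III: condition \eqref{match}.} For $\eta$ near $\eta_0$, let $t=t(\eta,\tilde A_{s_0}(\eta))$. By \eqref{shift} and the monotonicity of transforms,
\[
|D_0(\eta+c)|=|(A_{t_0}-A_t)(\eta+c)|\ge|(A_{t_0}-A_t)(\eta)|=|D_0(\eta)| .
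\]
Hence the zero of $D_0$ at $\xi_0$ is simple. By Rouch\'e's theorem, for $(t,s)$ near $(t_0,s_0)$, the function $A_t-\tilde A_s$ has exactly one zero in a small fixed disc around $\xi_0$. This zero must be $\eta_{ts}+c$, where $B_t=\tilde B_s$. Thus \eqref{match} holds.

Lemma~\ref{interp} now gives a holomorphic function $F$ with $F(\eta,A_t(\eta))=A_t(\eta-c)$ for $(\eta,t)$ near $(\xi,t_0)$. The real points $(\eta,A_t(\eta))$ fill a neighborhood of $(\xi,A_{t_0}(\xi))$ in $\mathbb R^2$, and $S=F$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma~\ref{complete}, it suffices to show that $G=U$.

\emph{Step I: iteration.} Let $\Gamma\subset U\setminus G$ be connected, and let $P\in\Gamma$ have the smallest first coordinate in $\Gamma$. Define the bands
\begin{align*}
\mathcal B&=\{(\eta,A_t(\eta)):t\in t(\Gamma),\ \eta\le\eta_P+c\},\\
\tilde{\mathcal B}&=\{(\eta,\tilde A_s(\eta)):s\in s(\Gamma),\ \eta\le\eta_P+c\}.
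\end{align*}
The sets $t(\Gamma)$ and $s(\Gamma)$ are intervals, so the vertical sections of $\mathcal B$, $\tilde{\mathcal B}$ and $\mathcal B\cap\tilde{\mathcal B}$ are intervals. Both $P$ and $TP$ lie in $\mathcal B\cap\tilde{\mathcal B}$. We claim that they lie in different connected components of it.

Suppose that they lie in the same component $W$. By Lemma~\ref{analytic}, $S$ and $\tilde S$ are real analytic near every point of $W$. The set of points of $W$ near which they coincide is therefore open and closed in $W$. It contains $TP$ by \eqref{agree}, so $S=\tilde S$ on $W$. Consider the continuous map
\[
\Sigma(\eta,a)=(\eta-c,S(\eta,a))=(\eta-c,\tilde S(\eta,a)),\qquad(\eta,a)\in W .
\]
It moves each point along its graph in both families, so it maps $W$ into $\mathcal B\cap\tilde{\mathcal B}$. Its image is connected and contains $\Sigma(TP)=P$. Hence $\Sigma(W)\subset W$, and $\Sigma$ can be iterated indefinitely. Every point $\Sigma^k(P)$ lies on the graphs of both $A_{t(P)}$ and $\tilde A_{s(P)}$, that is,
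\[
L\mu_P(\eta_P-kc)=L\tilde\mu_P(\eta_P-kc),\qquad k=0,1,2,\dots
\]
Lemma~\ref{laplace}(d) gives $P\in G$, a contradiction. This proves the claim.

\emph{Step II: $G$ is not empty.} Suppose that it is. By (C4) and (C5), $U$ contains a path between two points whose first coordinates differ by $c$. Passing to a subpath, we obtain a path $\Gamma$ from a point $P$ to a point $P'$ with $\eta_{P'}=\eta_P+c$, along which the first coordinate stays in $[\eta_P,\eta_P+c]$. Then $\Gamma\subset\mathcal B\cap\tilde{\mathcal B}$. The points $P'$ and $TP$ lie in the same vertical section of $\mathcal B\cap\tilde{\mathcal B}$, which is an interval. Thus $P$ and $TP$ are connected in $\mathcal B\cap\tilde{\mathcal B}$, contrary to Step I.

\emph{Step III: $G$ is open.} We first show that a vertical segment in $U$ that meets $G$ lies in $G$. Otherwise, since $G$ is closed, the segment contains a half-open segment $\Gamma=(P_0,P]$ with $P_0\in G$ and $\Gamma\cap G=\emptyset$. Suppose that $P$ lies above $P_0$; the other case is symmetric. Since $A_{t(P_0)}=\tilde A_{s(P_0)}$,
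\[
\mathcal B\cap\tilde{\mathcal B}=\big\{(\eta,a):\eta\le\eta_P+c,\ \ A_{t(P_0)}(\eta)<a\le\min\{A_{t(P)}(\eta),\tilde A_{s(P)}(\eta)\}\big\}.
\]
The upper boundary is continuous and lies strictly above the lower one, so this set is connected. This again contradicts Step I.

Now let $P_0\in G$. Every $P$ near $P_0$ has $t(P)=t(P')$ for some $P'$ on a short vertical segment through $P_0$, and we have just shown that $P'\in G$. The graph of $\tilde A_{s(P')}=A_{t(P')}$ passes through $P$, so $s(P)=s(P')$. Hence $\mu_P=\mu_{P'}=\tilde\mu_{P'}=\tilde\mu_P$, and $P\in G$.

The set $G$ is nonempty, open and closed in the connected set $U$. Therefore $G=U$.
\end{proof}

The following lemma is classical \citep{karlin1968}. We include its short proof.

\begin{lemma}\label{signs}
Suppose that $\mathbb R$ can be partitioned into at most $r+1$ intervals, on each of which $f$ is $\nu$-almost everywhere nonnegative or $\nu$-almost everywhere nonpositive. If $\int f(y)e^{\lambda_jy}\nu(dy)=0$ for $r+1$ distinct numbers $\lambda_j$, then $f=0$ $\nu$-almost everywhere.
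\end{lemma}

\begin{proof}
Otherwise, let $I_1<\dots<I_m$, where $1\le m\le r+1$, be the intervals on which $f$ is not null. The rows of the matrix $\big(\int_{I_i}fe^{\lambda_jy}d\nu\big)_{i,j\le m}$ sum to zero, so it is singular. Its determinant equals
\[
\int_{I_1\times\dots\times I_m}\det(e^{\lambda_jy_i})\prod_if(y_i)\,\nu(dy_i).
\]
A nontrivial combination of $m$ exponentials has at most $m-1$ real zeros. Hence $\det(e^{\lambda_jy_i})$ has a constant nonzero sign on $y_1<\dots<y_m$, and the integral is not zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crossing}]
Let $w$ and $\tilde w$ be two solutions with at most $K-2$ crossings. Restrict $u$ to a set of probability one on which the equations, the crossing bounds and the distinctness condition hold. If $V(u)=V(u')$, then $w_u-w_{u'}$ integrates to zero against $e^{\theta_z(u)y}\nu(dy)$ for $z=0,\dots,K-2$. Thus $w_u=w_{u'}$ by Lemma~\ref{signs}, and likewise $\tilde w_u=\tilde w_{u'}$. So each solution has a single curve on each level set of $V$.

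For almost every value of $V$, the function $\theta_{K-1}(u)$ takes uncountably many values on the level set, because its conditional distribution has no atoms. By \eqref{eq} with $z=K-1$, the Laplace transforms of $w_u\nu$ and $\tilde w_u\nu$ are finite and equal at all these values. An uncountable set of reals has an accumulation point in the interior of its convex hull, where both transforms are analytic. Hence the transforms agree on an interval, and $w_u=\tilde w_u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistent}]
By passing to subsequences, we may assume that (C6) holds almost surely. Fix a sample sequence along which (C6) holds, $n^{-1}\sum\delta_i\phi(y_i)\to E\{\delta\phi(y)\}$, and the empirical distribution of $(\eta(u_i),o_0(u_i),o_1(u_i),z_i,\delta_i)$ converges weakly to the population distribution.

We first show that the minimum of \eqref{crit} tends to zero. Take couplings $(Y_n,Y)$ of $\hat\nu$ and $\nu$ with $E|Y_n-Y|\to0$, and put $w_i^\circ(y)=E\{w_{u_i}(Y)\mid Y_n=y\}$. Conditional expectation preserves the bounds and the order, so these functions are feasible. For a Lipschitz function $f$,
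\[
\Big|\int fw_i^\circ\,d\hat\nu-\int fw_{u_i}\,d\nu\Big|\le M\operatorname{Lip}(f)\,E|Y_n-Y| .
\]
Together with \eqref{eq} and (C6), this shows that \eqref{crit} tends to zero at $w^\circ$, and hence at $\hat w$.

Let $\mathbb Q_n$ be the empirical distribution of $(\hat\eta_i,\hat o_{0i},\hat o_{1i},z_i,\delta_i,\hat w_i\hat\nu)$. The last coordinate lies in the space of measures on $[0,1]$ with mass in $[M^{-1},M]$, which is compact and metrizable in the weak topology. Thus $(\mathbb Q_n)$ is tight. Let $\mathbb Q$ be its limit along a subsequence. Under $\mathbb Q$, the first five coordinates have the distribution of $(\eta(u),o_0(u),o_1(u),z,\delta)$.

Every point in the support of $\mathbb Q$ is a limit of atoms of $\mathbb Q_n$ along this subsequence, and order is preserved by weak limits. Hence the measures $\mu$ occurring in the support are pairwise comparable and satisfy $M^{-1}\nu\le\mu\le M\nu$. Since \eqref{crit} tends to zero, every point of the support also satisfies
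\[
\int e^{(\eta+cj)y}d\mu=o_j\int e^{(\eta+cj)y}d\nu,\qquad j=0,1 .
\]
By comparability and the equation for $j=0$, the measure $\mu$ is a function of $(\eta,o_0)$ on the support. This function has a closed graph and is therefore measurable. Evaluated at $(\eta(u),o_0(u))$, it gives an ordered solution of \eqref{eq}. By Theorem~\ref{main}, it equals $w_u\nu$ almost surely.

The function $(1-\delta)\int\phi\,e^{(\eta+cz)y}d\mu\big/\int e^{(\eta+cz)y}d\mu$ is bounded and jointly continuous in the coordinates and in $c$. Its integral with respect to $\mathbb Q_n$, with $\hat c$ in place of $c$, is the imputed part of the estimator. Along the subsequence, this converges to
\[
E\big[(1-\delta)E\{\phi(y)\mid u,z,\delta=0\}\big]=E\{(1-\delta)\phi(y)\}.
\]
The limit does not depend on the subsequence, which completes the proof.
\end{proof}

\end{document}
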